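# Sharp One-Time Observability and Impulse Control Cost for Degenerate Parabolic Equations with Time-Dependent Robin Boundary Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the equation $\partial_t y=\operatorname{div}(\varrho^\alpha\nabla y)$ on a smooth bounded domain of any dimension, where $\varrho$ is a smooth defining function of the boundary and $0<\alpha<1$. The Robin coefficient is real, bounded and $\theta$-Hölder in time, with $\theta=0$ meaning measurable. We prove an observation estimate at one time from an arbitrary open set. Consequently, one impulse reduces the state by a small factor $\epsilon$ at cost at most $\exp(C|\ln\epsilon|^{1/\kappa})$, where $\kappa=\min\{2-\alpha,\,4-2\alpha-\frac{2}{1+\theta}\}$.

In the unit disc, with $\varrho=1-|x|^2$ and a control region away from the boundary, this exponent is optimal for the worst-case cost, for all $\alpha$ and $\theta$. In that setting the Hölder-type observation estimate, with constants locally uniform in time, holds for all bounded Robin coefficients if and only if $\alpha\le 1/2$. Approximate controllability to arbitrary targets holds there for all $\theta$-Hölder coefficients if and only if $\theta\ge\alpha/(2-\alpha)$.

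## 1. Introduction

An impulse control acts at a single instant, so its power depends on how much one snapshot of the adjoint solution reveals. We study this question for the system

$$
\begin{cases}
\partial_t y-\operatorname{div}(a\nabla y)=0 &\text{in }\Omega\times((0,T)\setminus\{\tau\}),\\
y(\cdot,\tau)=y(\cdot,\tau^-)+1_\omega f &\text{in }\Omega,\\
a\,\partial_{\mathbf n}y+\beta(x,t)\,y=0 &\text{on }\partial\Omega\times(0,T),\\
y(\cdot,0)=y_0 &\text{in }\Omega,
\end{cases}\tag{1.1}
$$

where $0<\tau<T$, $y_0\in L^2(\Omega)$ and $f\in L^2(\omega)$. We write $\|\cdot\|$ and $\|\cdot\|_\omega$ for the norms of $L^2(\Omega)$ and $L^2(\omega)$.

**Hypothesis 1.**

1. $\Omega\subset\mathbb R^N$ is a bounded connected open set with smooth boundary, and $\omega\subset\Omega$ is open and nonempty.
2. $a=\varrho^\alpha$ with $0<\alpha<1$. The function $\varrho\in C^\infty(\overline\Omega)$ is positive in $\Omega$, and $\varrho=0$, $\nabla\varrho\ne0$ on $\partial\Omega$.
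3. $\beta$ is a real Borel function on $\partial\Omega\times[0,T]$, and for some $\theta\in[0,1]$,
$$\|\beta\|_\theta:=\sup|\beta|+\sup_{x,\ t\neq t'}\frac{|\beta(x,t)-\beta(x,t')|}{|t-t'|^\theta}<\infty .$$

The coefficient $\beta$ is the rate of exchange with the exterior. It depends on time when the environment varies, or when a nonlinear exchange law is linearized along a solution. We impose no sign condition and no regularity in $x$.

For the uniformly parabolic equation with Dirichlet conditions, Phung, Wang and Xu [20] derived impulse controllability from observation at one time. Their cost is $\exp(C|\ln\epsilon|^{1/2})$, and they showed that the corresponding observation estimate is optimal. The Carleman commutator approach to such estimates was developed in [1, 19] and adapted to Neumann conditions in [4].

For degenerate operators in one dimension, Buffe and Phung [3] obtained impulse controls from a spectral inequality. Our starting point is the paper of El Baggari and Ouelddris [6]. They consider $\partial_x(x^\alpha\partial_x)$ on $(0,1)$ with a constant Robin coefficient, and obtain a Hölder-type estimate at one time when $\omega$ touches the degenerate endpoint. They leave open the case of interior control regions.

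The closest result in higher dimensions is due to Liu and Wu [14]. For the Friedrichs realization of operators such as $-\operatorname{div}(\varrho^\alpha\nabla)$, they prove a spectral inequality with the sharp constant $\exp(C\Lambda^{1/(2-\alpha)})$. They allow Lipschitz matrix coefficients and measurable observation sets. Their boundary condition is of Dirichlet type when $\alpha<1$, and their method requires an operator independent of time.

We show that a time-dependent Robin coefficient changes the answer, and we determine by how much. We use the following notions.

**Definition 1.1.** System (1.1) is *null approximately impulse controllable* if for all $y_0$ and $\epsilon>0$ some $f$ gives $\|y(T)\|\le\epsilon\|y_0\|$. It is *approximately impulse controllable* if, for every $y_0$, the attainable states $y(T)$ are dense in $L^2(\Omega)$.

**Definition 1.2.** The *cost* of null approximate impulse control is
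$$\mathcal P_\beta(\epsilon)=\sup_{\|y_0\|=1}\ \inf\{\|f\|_\omega:\ \|y(T)\|\le\epsilon\}.$$

Set
$$\theta_*=\frac{\alpha}{2-\alpha},\qquad \kappa=\min\Big\{2-\alpha,\ 4-2\alpha-\frac2{1+\theta}\Big\}.$$
Then $\kappa=2-\alpha$ exactly when $\theta\ge\theta_*$, and $\kappa\ge1$ exactly when $\theta\ge\frac{2\alpha-1}{3-2\alpha}$. Our first result concerns the non-impulsive system

$$\partial_tu-\operatorname{div}(a\nabla u)=0\ \text{ in }\Omega\times(0,T),\qquad a\,\partial_{\mathbf n}u+\beta u=0\ \text{ on }\partial\Omega\times(0,T).\tag{1.2}$$

**Theorem 1.3.** *Assume Hypothesis 1. There is $C$, depending only on $\Omega,\varrho,\omega,\alpha,\theta,T$ and a bound for $\|\beta\|_\theta$, such that every solution of (1.2) satisfies, for all $t\in(0,T]$ and $L\ge0$,*

$$\|u(t)\|\le \exp\Big(C\Big[\frac1t+\Big(\frac Lt\Big)^{\frac1{2-\alpha}}+L^{1/\kappa}\Big]\Big)\|u(t)\|_\omega+e^{-L}\|u(0)\|.\tag{1.3}$$

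*If $\kappa\ge1$, there is $\nu\in(0,1)$, with the same dependence, such that*

$$\|u(t)\|\le\Big(e^{Ct^{-1/(1-\alpha)}}\|u(t)\|_\omega\Big)^{\nu}\|u(0)\|^{1-\nu}\qquad\text{for all }t\in(0,T].\tag{1.4}$$

*If $\theta\ge\theta_*$, then $u(t)=0$ on $\omega$ at one time $t\in(0,T]$ implies $u\equiv0$.*

The consequences for control are given in Theorem 4.2. Our second result shows that the exponent and both thresholds are optimal.

**Theorem 1.4.** *Let $\Omega$ be the unit disc $\mathbb D\subset\mathbb R^2$, let $a=(1-|x|^2)^\alpha$ with $0<\alpha<1$, and let $\omega$ be open and nonempty with $\overline\omega\subset\mathbb D$. Fix $0<\tau<T$, $\theta\in[0,1]$, $b\ge0$ and $\delta>0$, and put $\mathcal C=\{\beta:\|\beta-b\|_\theta\le\delta\}$.*

1. *There are $c,C>0$ such that, for all small $\epsilon$,*
$$\exp\big(c|\ln\epsilon|^{1/\kappa}\big)\le\sup_{\beta\in\mathcal C}\mathcal P_\beta(\epsilon)\le\exp\big(C|\ln\epsilon|^{1/\kappa}\big).$$
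2. *If $\kappa<1$, there are $\beta\in\mathcal C$ and a solution of (1.2) for which (1.4) fails for every choice of $C$ and $\nu$.*
3. *If $\theta<\theta_*$, there are $\beta\in\mathcal C$ and a nonzero solution of (1.2) with $u(T)=0$. There is also $\beta\in\mathcal C$ for which (1.1) is not approximately impulse controllable.*

When $\delta<b$, all these coefficients are positive. In the disc we thus have the following classification.

| Property required for every $\beta$ in the class | Bounded $\beta$ | $\theta$-Hölder $\beta$ |
|---|---|---|
| Null approximate impulse controllability | holds | holds |
| Hölder-type estimate (1.4) | iff $\alpha\le\frac12$ | iff $\theta\ge\frac{2\alpha-1}{3-2\alpha}$ |
| Approximate impulse controllability | fails | iff $\theta\ge\frac{\alpha}{2-\alpha}$ |

In particular, the two notions of Definition 1.1, which coincide in the autonomous setting of [6], differ here.

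Section 2 treats well-posedness, and Section 3 proves Theorem 1.3. Section 4 contains the controllability results. Theorem 1.4 is proved in Section 5, and Section 6 concludes. The letters $c,C$ denote positive constants that may change from line to line.

## 2. Well-posedness

Let $\mathcal E(v)=\int_\Omega a|\nabla v|^2$ and $V=\{v\in L^2(\Omega)\cap H^1_{\rm loc}(\Omega):\mathcal E(v)<\infty\}$. Use $\varrho$ as the transversal coordinate in a collar of $\partial\Omega$. On each transversal segment,
$$|v(\varrho_1)-v(\varrho_2)|^2\le Ch^{1-\alpha}\int_0^{2h}\varrho^\alpha|\partial_\varrho v|^2\,d\varrho\qquad(0\le\varrho_1,\varrho_2\le2h).$$
Thus elements of $V$ have traces. Averaging over $\varrho_2\in(h,2h)$ gives, for small $h$,

$$\|v\|^2_{L^2(\partial\Omega)}\le C\big(h^{-1}\|v\|^2+h^{1-\alpha}\mathcal E(v)\big),\tag{2.1}$$

$$\|v\|^2\le C\big(\|v\|^2_{\{\varrho\ge h\}}+h^{2-\alpha}\mathcal E(v)\big).\tag{2.2}$$

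Solutions of (1.2) are defined through the form $\int_\Omega a\nabla v\cdot\nabla w+\int_{\partial\Omega}\beta vw$ on $V$. Inequality (2.1), Lions' theorem on non-autonomous forms and interior regularity give the following.

**Proposition 2.1.** *For each $u(0)\in L^2(\Omega)$, problem (1.2) has a unique solution in $L^2(0,T;V)\cap H^1(0,T;V')\subset C([0,T];L^2(\Omega))$. It is smooth in $\Omega\times(0,T]$, and*

$$\frac d{dt}\|u\|^2+\mathcal E(u)\le C\|u\|^2,\qquad \|u(t)\|\le C\|u(t')\|\quad(t'\le t).\tag{2.3}$$

System (1.1) is solved successively on $(0,\tau)$ and $(\tau,T)$.

## 3. Weak logarithmic convexity and the Carleman commutator

Replacing $\theta$ by $\min\{\theta,\theta_*\}$ does not change $\kappa$, so in this section we assume $\theta\le\theta_*$. Put

$$\sigma=\frac1{(2-\alpha)(1+\theta)}\in\Big[\frac12,\frac1{2-\alpha}\Big],\qquad\text{so that}\quad \kappa=(2-\alpha)(2-2\sigma).\tag{3.1}$$

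### 3.1. A substitute for logarithmic convexity

Backward uniqueness for forms that are differentiable in time goes back to Lions and Malgrange [13]. Here the usual frequency function cannot be differentiated. We smooth $\beta$ on a time scale tied to the frequency, as in [5]. We then follow an indefinite quadratic form that compares high and low frequencies, in the spirit of the cone conditions of [15].

**Lemma 3.1.** *There is $c_0>0$ such that, for all large $\Lambda$, all $t_1\in(0,T]$ and $0<\ell\le\min\{t_1,c_0\Lambda^{1-2\sigma}\}$,*
$$\int_{t_1-\ell}^{t_1}e^{-2\Lambda(t_1-t)}\|u(t)\|^2\,dt\le\|u(t_1)\|^2+e^{-\Lambda\ell}\|u(t_1-\ell)\|^2.$$

*Proof.* Let $\mu=K\Lambda^\sigma$, with $K\ge1$ to be fixed, and let $c_0=1/(2K^2)$. For large $\Lambda$ we have $\mu\le\Lambda$. On $[t_1-\ell,t_1]$ the function $\lambda(t)=\Lambda-\mu^2(t_1-t)$ takes values in $[\Lambda/2,\Lambda]$.

Extend $\beta$ constantly in time outside $[0,T]$, and let $\tilde\beta$ be its mollification in time at scale $1/\mu$. Then
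$$|\beta-\tilde\beta|+\mu^{-1}|\partial_t\tilde\beta|\le C\mu^{-\theta}.$$
Let $A(t)$ be the self-adjoint operator with form $\mathcal E(v)+\int_{\partial\Omega}\tilde\beta|v|^2$. Set
$$H=\mu^{-1}(A(t)-\lambda(t)),\qquad |v|_H^2=\langle(1+|H|)v,v\rangle .$$
Inequality (2.1) with $h=\Lambda^{-1/(2-\alpha)}$ gives
$$\|v\|^2_{L^2(\partial\Omega)}\le C\Lambda^{\frac1{2-\alpha}}\big(\|v\|^2+\Lambda^{-1}\mathcal E(v)\big)\le C\Lambda^{\frac1{2-\alpha}}|v|_H^2 .$$
Since $\mu^{-\theta}\Lambda^{1/(2-\alpha)}=K^{-1-\theta}\mu$, we obtain

$$\int_{\partial\Omega}\big(|\beta-\tilde\beta|+\mu^{-1}|\partial_t\tilde\beta|\big)|v||w|\le CK^{-1}\mu\,|v|_H|w|_H .\tag{3.2}$$

Now use $\arctan H=\int_1^\infty\operatorname{Re}(H-is)^{-1}\,ds$ and $H'=-\mu+\mu^{-1}A'$. The resolvent identity yields
$$(\arctan H)'=-\mu(1+H^2)^{-1}+R$$
in the weak sense, where, by (3.2),
$$|\langle Rv,v\rangle|\le CK^{-1}\mu\int_1^\infty\Big\langle\frac{1+|H|}{H^2+s^2}v,v\Big\rangle ds\le CK^{-1}\mu\|v\|^2 .$$
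Thus $\arctan H(t)$ is Lipschitz in $t$ as an operator on $L^2(\Omega)$. It is also uniformly bounded on $V$. By density of $C^1([0,T];V)$ in the solution space, we may differentiate $E(t)=\langle(\arctan H)u,u\rangle$. Using the equation and (3.2),
$$E'+2\lambda E\le-\mu\big\langle\big(2H\arctan H+(1+H^2)^{-1}\big)u,u\big\rangle+CK^{-1}\mu|u|_H^2 .$$
We have $2x\arctan x+(1+x^2)^{-1}\ge c(1+|x|)$ on $\mathbb R$. Fixing $K$ large therefore gives $E'+2\lambda E\le-c\mu\|u\|^2$.

Multiply by $\exp(-2\int_t^{t_1}\lambda)$ and integrate. Since $|E|\le\frac\pi2\|u\|^2$ and $\mu$ is large, the lemma follows. ∎

### 3.2. The weight function

The second ingredient concerns short time intervals. Its proof uses the boundary condition only through (2.3).

**Proposition 3.2.** *There are $c_*,C,M_0>0$ such that, for $M\ge M_0$ and $5/M\le t_1\le T$,*

$$\|u(t_1)\|\le e^{CM}\|u(t_1)\|_\omega+e^{-c_*M^{1-\alpha}}\|u(t_1-5/M)\|.\tag{3.3}$$

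To prove it, translate time so that $t_1=4/M$. Then $u$ is defined on $[-1/M,4/M]$. For $s=Mt\in[0,4]$ let
$$\Phi=G(z)+\phi(t),\qquad z=k(t)\varrho(x),\qquad k(t)=\delta_0M(e^s-1),$$
where
$$G(z)=z-\tfrac12\big((1+z)^{1-\alpha}-1\big),$$
$$\phi(0)=0,\qquad\phi'=\gamma M^{2-\alpha}\xi(s)-p(t),\qquad p(t)=\delta_1M^2(s-3)_+^{q},\qquad q=\frac{2-\alpha}{1-\alpha}.$$
Here $\xi$ is smooth and nondecreasing, with $\xi=0$ for $s\le1$ and $\xi=1$ for $s\ge2$. The constants $\delta_0,\delta_1,\gamma\in(0,1)$ will be fixed in this order. Note that $\frac12\le G'\le1$ and $G''=\frac{\alpha(1-\alpha)}2(1+z)^{-1-\alpha}$.

A weight that grows away from the boundary and vanishes at one end of the time interval is used in [8]. Cutting off in a boundary layer and recovering its mass through (2.2) is also the method of [14] for the elliptic extension. The term $p$ serves to remove the boundary layer from the final observation.

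### 3.3. Proof of the observation inequality

Steps 1–3 estimate the commutator. Steps 4 and 5 deal with the boundary layer. Step 6 introduces $\omega$ and completes the proof of Proposition 3.2. Step 7 proves Theorem 1.3.

**Step 1. Symmetric and antisymmetric parts.** Let $P=\partial_t-\operatorname{div}(a\nabla)$, $X=a\nabla\Phi$ and $\eta=\Phi_t+a|\nabla\Phi|^2$. For $w$ compactly supported in $\Omega$,
$$e^\Phi P(e^{-\Phi}w)=w_t-\mathcal Sw-\mathcal Aw,$$
where
$$\mathcal Sw=\operatorname{div}(a\nabla w)+\eta w,\qquad\mathcal Aw=-2X\cdot\nabla w-(\operatorname{div}X)w.$$
Expanding the square and dropping $\|w_t-\mathcal Aw\|^2$ gives

$$\|e^\Phi P(e^{-\Phi}w)\|^2+\frac d{dt}\langle\mathcal Sw,w\rangle\ge\|\mathcal Sw\|^2+\int\eta_tw^2+2\langle\mathcal Sw,\mathcal Aw\rangle.\tag{3.4}$$

**Step 2. Computation of the commutator.** Integration by parts gives
$$2\langle\mathcal Sw,\mathcal Aw\rangle=\int\Big(4a\,DX(\nabla w,\nabla w)-2(X\cdot\nabla a)|\nabla w|^2+\big[2X\cdot\nabla\eta-\operatorname{div}(a\nabla\operatorname{div}X)\big]w^2\Big).$$
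Regard $\Phi$ and $a$ as functions of $\varrho$, and write $g=|\nabla\varrho|^2$. Then
$$DX=(a\Phi_\varrho)_\varrho\,\nabla\varrho\otimes\nabla\varrho+a\Phi_\varrho D^2\varrho,\qquad(a\Phi_\varrho)_\varrho\ge0 .$$
Hence the gradient terms are at least $-\int m\,a|\nabla w|^2$, where
$$m=(2a_\varrho\, g+C_0a)\Phi_\varrho\ge0,\qquad C_0=4\|D^2\varrho\|_\infty .$$
Moreover,
$$-\int m\,a|\nabla w|^2=\langle\mathcal Sw,mw\rangle-\int\big(m\eta+\tfrac12\operatorname{div}(a\nabla m)\big)w^2 .$$
So the right side of (3.4) is at least $\int(\mathcal B-\mathcal R)w^2$, with
$$\mathcal B=\eta_t+2X\cdot\nabla\eta-m\eta,\qquad\mathcal R=\operatorname{div}\big(a\nabla(\operatorname{div}X+\tfrac m2)\big)+\tfrac14m^2 .$$
The singular term $2aa_\varrho g^2\Phi_\varrho^3$ occurs in both $2X\cdot\nabla\eta$ and $m\eta$, and cancels. What remains is

$$\mathcal B=\Phi_{tt}+4ag\Phi_\varrho\Phi_{\varrho t}+4a^2g^2\Phi_\varrho^2\Phi_{\varrho\varrho}-m\Phi_t+a^2\Phi_\varrho^3\,(2\nabla\varrho\cdot\nabla g-C_0g).\tag{3.5}$$

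**Step 3. Commutator estimate.** We have
$$\Phi_\varrho=kG',\quad\Phi_{\varrho\varrho}=k^2G'',\quad\Phi_t=k'\varrho G'+\phi',\quad\Phi_{\varrho t}\ge k'G',\quad\Phi_{tt}\ge\tfrac12k''\varrho-p' .$$
Also $\varrho a_\varrho=\alpha a$ and $|\nabla\varrho\cdot\nabla g|\le Cg$. Therefore (3.5) gives
$$\mathcal B\ge(\tfrac12k''-Ckk')\varrho+agk(\tfrac12k'-Ck^2)+a^2g^2k^4G''-p'+mp-\gamma M^{2-\alpha}\xi m .$$
Since $kk'\le e^4\delta_0k''$ and $k^2\le e^4\delta_0k'$, we can fix $\delta_0$ so that the first two terms sum to at least $\frac14\delta_0M^3\varrho$.

Next we claim that, for $\delta_1$ small,
$$p'\le\tfrac18\delta_0M^3\varrho+mp .$$
Indeed, if $p'>\frac18\delta_0M^3\varrho$, then $s>3$ and $\varrho\le C\delta_1(s-3)^{1/(1-\alpha)}$. The point then lies in a fixed collar where $g\ge c$, and
$$m\ge cM\varrho^{\alpha-1}\ge\frac{c\,\delta_1^{\alpha-1}M}{s-3}\ge\frac{qM}{s-3}=\frac{p'}{p}.$$
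This proves the claim and fixes $\delta_1$.

Put $W=k^{3-\alpha}\varrho^{\alpha-1}=\varrho^{2\alpha-4}z^{3-\alpha}$. For $z\ge1$ and some $c_1>0$,
$$\tfrac18\delta_0M^3\varrho+a^2g^2k^4G''\ge3c_1W .$$
Here the second term gives the bound in the collar, and the first gives it elsewhere.

Since $|\partial_\varrho^j\Phi_\varrho|\le C_jk\varrho^{-j}$, we have $|\mathcal R|\le C\varrho^{2\alpha-4}(z+z^2)$. This is at most $c_1W$ when $z\ge z_0$, for a fixed large $z_0$. On the support of $\xi$ we have $k\ge\delta_0M$, so $\gamma M^{2-\alpha}\xi m\le c_1W$ for all $\gamma$ below some $\gamma_0$. Finally, $W+|\mathcal R|\le CM^{4-2\alpha}$ when $z\le z_0$ and $\varrho\ge1/M$. Altogether, uniformly in $\gamma\le\gamma_0$,

$$\mathcal B-\mathcal R\ge c_1W-CM^{4-2\alpha}1_{\{z\le z_0\}}\qquad\text{on }\{\varrho\ge1/M\}.\tag{3.6}$$

**Step 4. Cutting off near the boundary.** Let $\chi=\xi(M\varrho)$ and $w=e^\Phi\chi u$. Then
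$$|P(\chi u)|^2\le C\big(M^{4-2\alpha}u^2+M^{2-\alpha}a|\nabla u|^2\big).$$
The left side is supported in $\{\varrho\le2/M\}$, where $G(z)\le C$.

At $t=t_1$ we have $\eta\le CM^2\varrho^\alpha+M^{2-\alpha}-\delta_1M^2$. For large $M$ this is negative outside a fixed set $\omega_1\Subset\Omega$. Hence
$$\langle\mathcal Sw,w\rangle(t_1)\le e^{CM}\|u(t_1)\|_{\omega_1}^2 .$$
At $t=0$ we have $\Phi=0$ and $\eta\ge0$, so
$$-\langle\mathcal Sw,w\rangle(0)\le\mathcal E(\chi u(0))\le CM^4\|u(-1/M)\|^2 .$$
The last bound follows from (2.3) and $\frac d{dt}\mathcal E(v)\le\|Pv\|^2$, applied to $v=(1+Mt)\chi u$ on $[-1/M,0]$.

Define
$$I=\int_0^{t_1}e^{2\phi}\|u\|^2dt,\qquad J=\int_0^{t_1}e^{2\phi}\mathcal E(u)\,dt,\qquad D=M^4\|u(-1/M)\|^2+e^{CM}\|u(t_1)\|^2_{\omega_1}.$$
By (2.3),

$$J\le\|u(0)\|^2+(2\gamma M^{2-\alpha}+C)I.\tag{3.7}$$

Integrating (3.4), and using (3.6) and (3.7), we obtain

$$\int_0^{t_1}\!\!\int_\Omega We^{2\Phi}\chi^2u^2\le C\big(M^{4-2\alpha}I+D\big),\tag{3.8}$$

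with $C$ independent of $\gamma\le\gamma_0$.

**Step 5. Absorbing the boundary layer.** Let $Y\ge2$. Where $s\ge1$ and $\varrho\ge Y/M$, we have $\chi=1$ and
$$We^{2G(z)}\ge k^{4-2\alpha}z^{\alpha-1}e^{z}\ge cYM^{4-2\alpha}.$$
The times $s\le1$ contribute at most $CD$ to $I$. Apply (2.2) with $h=Y/M$, and then (3.7) and (3.8). This gives
$$I\le C\big(Y^{-1}+Y^{2-\alpha}(\gamma+M^{\alpha-2})\big)I+C_YD .$$
Choose $Y$ large, then $\gamma$ small, then $M_0$ large. It follows that $I\le CD$.

For $s\in[\frac52,3]$ we have $2\phi\ge\gamma M^{1-\alpha}$ and $\|u(t)\|\ge c\|u(t_1)\|$. Consequently

$$\|u(t_1)\|\le e^{CM}\|u(t_1)\|_{\omega_1}+e^{-cM^{1-\alpha}}\|u(-1/M)\|.\tag{3.9}$$

**Step 6. Passing from $\omega_1$ to $\omega$.** We use two known results for uniformly parabolic operators with smooth coefficients.

- On a smooth bounded domain with Dirichlet conditions, null controllability from any nonempty open subset holds in time $d\le1$ with cost at most $e^{C/d}$ [11, 18].
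- If $Pv=0$ in $Q=B_{4r}\times(t_1-16r^2,t_1]$, then for some $C$ and $\nu_0\in(0,1)$ independent of $v$ [7, Theorem 2],
$$\|v(t_1)\|_{B_r}\le C\|v(t_1)\|_{B_{r/2}}^{\nu_0}\|v\|_{L^2(Q)}^{1-\nu_0}.$$

Choose smooth connected open sets $U'\Subset U\Subset\Omega$ such that $U'$ contains $\overline{\omega_1}$ and meets $\omega$. Let $t_0=t_1-1/M$. By the first result, a control supported in $U\setminus\overline{U'}$ produces a function $v$ on $U\times[t_0,t_1]$ with
$$Pv=0\text{ in }U',\qquad v(t_0)=u(t_0),\qquad v(t_1)=0,\qquad\sup_t\|v(t)\|_U\le e^{CM}\|u(t_0)\| .$$
Extend $u-v$ by zero for $t<t_0$. This is a solution in $U'\times(-\infty,t_1]$, and it equals $u$ at time $t_1$. The second result, applied along a fixed finite family of chains of balls, gives some $\nu_1\in(0,1)$ with
$$\|u(t_1)\|_{\omega_1}\le e^{CM}\|u(t_1)\|_\omega^{\nu_1}\|u(t_0)\|^{1-\nu_1}.$$
Inserting this in (3.9) and using Young's inequality proves Proposition 3.2. ∎

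**Step 7. Proof of Theorem 1.3.** We return to the original time variable. Let $t\in(0,T]$ and $M\ge C/t$, with $C$ large. We claim that

$$\|u(t)\|\le2e^{CM}\|u(t)\|_\omega+\exp\big(-c\min\{tM^{2-\alpha},M^\kappa\}\big)\|u(0)\|.\tag{3.10}$$

We may assume that $\|u(t)\|$ exceeds the first term on the right. Then (3.3) and (2.3) give
$$\|u(t')\|\ge c\,e^{c_*M^{1-\alpha}}\|u(t)\|\qquad\text{for }t'\le t-5/M .$$
Apply Lemma 3.1 with $\Lambda=c_*M^{2-\alpha}/12$ and $\ell=\min\{t,c_0\Lambda^{1-2\sigma}\}$. Since $\Lambda^{1-2\sigma}\ge cM^{-\alpha}$, we have $\ell\ge6/M$. Keeping only the interval $[t-6/M,t-5/M]$ in the integral, we find
$$cM^{-1}e^{c_*M^{1-\alpha}}\|u(t)\|^2\le\|u(t)\|^2+Ce^{-\Lambda\ell}\|u(0)\|^2 .$$
For large $M$ this proves (3.10), in view of (3.1). Taking $M$ to be a large multiple of the bracket in (1.3) proves (1.3).

If $\kappa\ge1$, that bracket is at most $C(L+t^{-1/(1-\alpha)})$. When $u(t)\neq0$, take $e^L=2C\|u(0)\|/\|u(t)\|$, with $C\ge1$ from (2.3). The last term of (1.3) is then absorbed, and (1.4) follows.

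Finally, let $\theta=\theta_*$ and $u(t)|_\omega=0$. Letting $L\to\infty$ in (1.3) gives $u(t)=0$. Let $t_1$ be the first time at which $u$ vanishes, and suppose $t_1>0$. Since $\sigma=\frac12$, Lemma 3.1 applies with the fixed value $\ell=\min\{t_1,c_0\}$. Letting $\Lambda\to\infty$ gives $u=0$ on $(t_1-\ell/2,t_1)$, a contradiction. ∎

## 4. Impulse controllability

Let $u$ solve (1.2) with the coefficient $\beta(x,T-t)$, which has the same norm $\|\cdot\|_\theta$. Then

$$\langle y(T),u(0)\rangle=\langle y_0,u(T)\rangle+\int_\omega f\,u(T-\tau).\tag{4.1}$$

**Lemma 4.1.** *We have $\mathcal P_\beta(\epsilon)\le K$ if and only if all such $u$ satisfy*
$$\|u(T)\|\le K\|u(T-\tau)\|_\omega+\epsilon\|u(0)\| .$$

*Proof.* Write $y(T)=U_0y_0+U_1f$, and let $B$ and $B_\omega$ be the closed unit balls. The infimum in Definition 1.2 is attained when it is finite. Hence $\mathcal P_\beta(\epsilon)\le K$ means $U_0B\subset KU_1B_\omega+\epsilon B$. Both sets are convex and weakly compact. The inclusion is therefore equivalent to the inequality between their support functions, which are given by (4.1). ∎

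**Theorem 4.2.** *Assume Hypothesis 1.*

1. *System (1.1) is null approximately impulse controllable. For $0<\epsilon<1$,*
$$\mathcal P_\beta(\epsilon)\le\exp\Big(C\Big[\frac1{T-\tau}+\Big(\frac{|\ln\epsilon|}{T-\tau}\Big)^{\frac1{2-\alpha}}+|\ln\epsilon|^{1/\kappa}\Big]\Big),$$
*with $C$ as in Theorem 1.3.*
2. *If $\theta\ge\theta_*$, system (1.1) is approximately impulse controllable.*
3. *For every $\theta\in[0,1]$, the equation is exactly null controllable if the impulse is replaced by a source term in $L^2(\omega\times(0,T))$.*

*Proof.* Part 1 follows from Lemma 4.1, (2.3), and (1.3) at time $T-\tau$.

For part 2, if $u(0)$ is orthogonal to the range of $U_1$, then $u(T-\tau)=0$ on $\omega$ by (4.1). Theorem 1.3 gives $u(0)=0$.

For part 3, let $M\ge M_0$ and $tM\ge40$. Iterate the squared form of (3.3) backward $\lfloor tM/10\rfloor-1$ times from a time $t'\in[t-5/M,t]$, and average over $t'$. This gives
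$$\|u(t)\|^2\le e^{CM}\int_{t/2}^t\|u\|_\omega^2+Ce^{-ctM^{2-\alpha}}\|u(t/2)\|^2 .$$
We now telescope as in [18]. Take $t_j=2^{-j}T$ and $M_j=2^{j/(1-\alpha)}M_*$. Since $t_jM_j^{1-\alpha}=TM_*^{1-\alpha}$, for large $M_*$ we have
$$e^{-CM_j}\|u(t_j)\|^2-e^{-CM_{j+1}}\|u(t_{j+1})\|^2\le\int_{t_{j+1}}^{t_j}\|u\|_\omega^2 .$$
Summation gives $\|u(T)\|^2\le C\int_0^T\|u\|_\omega^2$, which is dual to null controllability. ∎

## 5. Optimality

We construct solutions that pass through eigenfunctions of higher and higher frequency. This scheme goes back to the counterexamples of Pliś, Miller [17] and Meshkov [16]. For real coefficients the zeros of the solution are the main obstacle; compare [10].

Here we may act only on the boundary. A flux $h$ can be written as $(b-\beta)u$ with bounded $\beta$ provided it is supported where the trace of $u$ stays away from zero. We obtain such fluxes by solving boundary control problems. These combine the moment method [9] with a Lebeau–Robbiano iteration [12] in the tangential variable, as in [2].

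We work in the setting of Theorem 1.4, with polar coordinates $(r,\psi)$. The auxiliary notation of Section 3 is no longer in force, except for $\sigma$.

### 5.1. Boundary modes

For $k\ge2$ and $r=e^s$, consider on $L^2((0,1),r\,dr)$ the form
$$Q_k(f)=\int_{-\infty}^0a\,(f_s^2+k^2f^2)\,ds+b\,f|_{r=1}^2 .$$
Let $\lambda_{k,1}<\lambda_{k,2}<\cdots$ be its eigenvalues and $e_{k,j}$ the normalized eigenfunctions. The endpoint $r=1$ is regular, since $1/a$ is integrable. Hence $\gamma_{k,j}:=e_{k,j}(1)^2>0$. Put
$$E_{k,j}=\frac{e_{k,j}(r)}{e_{k,j}(1)}\cos k\psi,\qquad\|E_{k,j}\|^2=\frac\pi{\gamma_{k,j}} .$$

**Lemma 5.1.**

1. $\lambda_{k,1}\ge ck^{2-\alpha}$, $\ \sum_j\lambda_{k,j}^{-1}\le C/k$, *and* $\ \sum_j\gamma_{k,j}/\lambda_{k,j}\le Ck^{\alpha-1}$.
2. $0\le\lambda_{k+1,j}-\lambda_{k,j}\le3\lambda_{k,j}/k$.
3. *For fixed $j$, the ratios $\lambda_{k,j}/k^{2-\alpha}$ and $\gamma_{k,j}/k$ have positive limits as $k\to\infty$. The first limit is strictly increasing in $j$.*
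4. $\|E_{k,j}\|_\omega\le e^{-ck}\|E_{k,j}\|$ *for $j=1,2$ and large $k$.*

*Proof.* Since $a$ decreases in $s$,
$$f(s)^2\le2\int_{-\infty}^s|ff_s|\le\frac{Q_k(f)}{k\,a(s)} .$$
Apply this at $s=-1/k$, and use $\int_{-1/k}^0ds/a\le Ck^{\alpha-1}$. It follows that $f(s)^2\le Ck^{\alpha-1}Q_k(f)$ on $[-1/k,0]$. Together with $k^2a\ge ck^{2-\alpha}$ for $s\le-1/k$, this gives the bound on $\lambda_{k,1}$. The two sums are estimated through Bessel's inequality,
$$\sum_j\frac{e_{k,j}(r)^2}{\lambda_{k,j}}\le\sup_f\frac{f(r)^2}{Q_k(f)} .$$
Part 2 follows from $Q_k\le Q_{k+1}\le(1+1/k)^2Q_k$.

For part 3, set $X=-ks$. The Rayleigh quotient divided by $k^{2-\alpha}$ becomes
$$\frac{\int_0^\infty a_k(F'^2+F^2)\,dX+bk^{\alpha-1}F(0)^2}{\int_0^\infty e^{-2X/k}F^2\,dX},\qquad a_k(X)=\big(k(1-e^{-2X/k})\big)^\alpha .$$
The function $a_k$ increases in both $k$ and $X$, and tends to $(2X)^\alpha$. Hence, as $k\to\infty$, sequences with bounded numerator are relatively compact in $C_{\rm loc}([0,\infty))$ and in $L^2(0,\infty)$, and the numerators are lower semicontinuous. Functions with bounded support give the matching upper bounds. By min-max, the eigenvalues converge to those of $\int(2X)^\alpha(F'^2+F^2)$ on $L^2(0,\infty)$.

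The limit problem has a regular endpoint at $0$ with the Neumann condition. Its eigenvalues are therefore positive and simple, and its eigenfunctions do not vanish at $0$. By compactness, the normalized eigenfunctions converge locally uniformly up to sign. This proves part 3.

For part 4, choose $r_1<1$ with $\overline\omega\subset\{r<r_1\}$, and let $\varphi=\frac k2(r_1-r)_+$. Testing the eigenvalue equation with $e^{2\varphi}e_{k,j}$ gives
$$\int_0^1\big(k^2ar^{-2}-\lambda_{k,j}-a\varphi'^2\big)e^{2\varphi}e_{k,j}^2\,r\,dr\le0 .$$
For large $k$ the bracket is at least $\lambda_{k,j}$ on $\{r<r_1\}$, and at least $-\lambda_{k,j}$ elsewhere. Hence $\int_0^{r_1}e^{2\varphi}e_{k,j}^2\,r\,dr\le1$. ∎

### 5.2. Boundary controls at high frequency

Consider the equation with the boundary condition $a\partial_ru+bu=h$, where $h=\sum_kh_k(t)\cos k\psi$ is the *flux*. If $u=\sum x_{k,j}E_{k,j}$, then

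$$x_{k,j}'+\lambda_{k,j}x_{k,j}=\gamma_{k,j}h_k,\qquad u|_{r=1}=\sum_{k,j}x_{k,j}\cos k\psi.\tag{5.1}$$

We use the algebra norm $\|h\|_{\mathcal W}=\sum_k\sup_t|h_k|$, and put $\|h\|_{\mathcal W^1}=\|h\|_{\mathcal W}+\|h_t\|_{\mathcal W}$. Fix a smooth $\zeta\ge0$ supported in $[\frac13,\frac23]$ with integral $1$. Write $\hat q(z)=\int q(t)e^{-zt}dt$.

**Lemma 5.2.** *Let $\delta_i$ be nonzero real numbers with $\sum|\delta_i|^{-1}\le d/10$. There is a real $q\in C_c^\infty(0,d)$ with $|q|+d|q'|\le C/d$ and*
$$\hat q(z)=S(z)\prod_i(1+z/\delta_i),$$
*where $S$ is entire, $S(0)=1$, and $S(-x)\ge e^{xd/3}$ for $x\ge0$.*

*Proof.* We use the classical multiplier
$$S(z)=\hat\zeta(dz)\prod_i\frac{\sinh(2z/\delta_i)}{2z/\delta_i}.$$
For real $\xi$ we have $(1+\xi^2)\sin^2(2\xi)\le4\xi^2$. This is clear if $\xi^2\ge\frac13$, and otherwise follows from $\sin y/y\le e^{-y^2/6}$ on $[0,\pi]$. Thus $\hat q(z)$ is $\hat\zeta(dz)$ times an entire function of exponential type at most $3d/10$ which is bounded by $1$ on the imaginary axis. The Paley–Wiener theorem gives the support, and Fourier inversion gives the bounds. ∎

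**Lemma 5.3.** *There is $C_1$ such that, for large $k$ and $C_1/k\le d\le1$, every $u_0=\sum_jx_jE_{k,j}$ is steered to zero in time $d$ by a flux $h_k(t)\cos k\psi$. The function $h_k\in C^1(\mathbb R)$ is supported in $[0,d]$, and $\|h_k\|_{C^1}\le e^{-\lambda_{k,1}d/4}\|u_0\|$.*

*Proof.* We omit the index $k$ from $\lambda_{k,j}$ and $\gamma_{k,j}$.

**Step 1. Product formulas.** Let $\varphi(r,z)$ be the solution of
$$(a\varphi_s)_s=(k^2a+zr^2)\varphi$$
that is asymptotic at $r=0$ to a fixed positive multiple of $r^k$. Let $N(z)=(a\varphi_s+b\varphi)|_{r=1}$, and choose the multiple so that $N(0)=1$.

The function $\varphi_0=\varphi(\cdot,0)$ is positive and increasing. The ratio $w=\varphi/\varphi_0$ solves
$$w(r)=1+z\int_0^r\frac{dr'}{r'a\varphi_0^2}\int_0^{r'}r''\varphi_0^2\,w\,dr'' .$$
Iteration gives $|w|\le\cosh\big(|z|^{1/2}\int_0^1dr/a\big)$. So $\varphi(r,\cdot)$ and $N$ are entire of order at most $\frac12$. Hadamard's theorem yields
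$$N(z)=\prod_j\Big(1+\frac z{\lambda_j}\Big),\qquad\varphi(r,z)=\varphi_0(r)\prod_j\Big(1+\frac z{\mu_j(r)}\Big),$$
where $\mu_j(r)\ge\lambda_j$ are the eigenvalues on $(0,r)$ with the Dirichlet condition at $r$.

**Step 2. A lower bound.** Let $\Psi=a\,\partial_s\varphi_0$. We have
$$(\Psi^2-k^2a^2\varphi_0^2)_s=-2k^2aa_s\varphi_0^2\ge0 .$$
Hence $\Psi\ge ka\varphi_0$, and so $\Psi_s=k^2a\varphi_0\le k\Psi$. With $\Psi_1=\Psi|_{r=1}$, this gives $\Psi\ge\Psi_1r^k$ and $\varphi_0\ge\Psi_1r^k/k$.

The trace bound in the proof of Lemma 5.1, used with $b=0$, gives $\varphi_0(1)^2\le C\Psi_1\varphi_0(1)$. Since $N(0)=1$, it follows that $\Psi_1\ge c$.

For $r^2\le(1+2\lambda_j/k^2)^{-1}$ we have $\mu_1(r)\ge k^2(1-r^2)/r^2\ge2\lambda_j$. By Lemma 5.1(1), for these $r$,
$$\varphi(r,-\lambda_j)\ge e^{-C\lambda_j/k}\varphi_0(r).$$
Green's formula gives $N'(-\lambda_j)\varphi(1,-\lambda_j)=\int_0^1\varphi(r,-\lambda_j)^2r\,dr$. Therefore

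$$\sqrt{\gamma_j}\,|N'(-\lambda_j)|=\|\varphi(\cdot,-\lambda_j)\|_{L^2(r\,dr)}\ge ck^{-3/2}e^{-C\lambda_j/k}.\tag{5.2}$$

**Step 3. The control.** Let $q_j$ be given by Lemma 5.2 for the numbers $(\lambda_i)_{i\ne j}$. Then $\hat q_j(-\lambda_i)=0$ for $i\ne j$, and
$$|\hat q_j(-\lambda_j)|\ge\lambda_j|N'(-\lambda_j)|e^{\lambda_jd/3}.$$
By (5.1), the function
$$h_k=-\sum_j\frac{x_j}{\gamma_j\,\hat q_j(-\lambda_j)}\,q_j$$
steers $u_0$ to zero. Since $|x_j|\le\sqrt{\gamma_j}\|u_0\|$, inequality (5.2) gives
$$\|h_k\|_{C^1}\le Cd^{-2}k^{3/2}\|u_0\|\sum_j\lambda_j^{-1}e^{C\lambda_j/k-\lambda_jd/3}.$$
Choose $C_1$ so that $C/k\le d/24$. The powers of $k$ are absorbed because $\lambda_1d\ge ck^{1-\alpha}$. ∎

We now restrict the flux to the set $\Gamma_l=\{\psi:|\cos l\psi|\ge\frac12\}$.

For each integer $J\ge1$ there is a smooth even $2\pi$-periodic function $\Theta_J$, supported in $[-\frac{2\pi}3,\frac{2\pi}3]+2\pi\mathbb Z$, such that
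$$\Theta_J=1+(\text{frequencies}\ge J),\qquad\|\Theta_J\|_{\mathcal W}\le e^{CJ}.$$
To see this, fix an even bump function $\zeta_0\ge0$ with that support. Turán's classical inequality gives $\int\zeta_0p^2\ge e^{-CJ}\int p^2$ for trigonometric polynomials $p$ of degree less than $J$. Inverting this Gram matrix gives $\Theta_J$ in the form $\zeta_0p$. The function $\Theta_J(2l\psi)$ is supported in $\Gamma_l$.

**Lemma 5.4.** *There is $C_2$ with the following property. Let $m$ be large and $l\ge m$. Every $u_0$ in the closed span of the $E_{k,j}$ with $k\ge m$ is steered to zero by a flux $h$ supported in $\Gamma_l\times[0,C_2/m]$. This flux contains only frequencies $k\ge m$, and $\|h\|_{\mathcal W^1}\le\|u_0\|$.*

*Proof.* For $i\ge0$ let $K_i=2^im$ and $d_i=C_1m^{-1}2^{-i(1-\alpha)}\ge C_1/K_i$. Suppose that the state $u_i$ has only frequencies $k\ge K_i$. During a time $d_i$, apply the flux
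$$\Theta_{2^{i+1}}(2l\psi)\sum_{K_i\le k<2K_i}h_k(t)\cos k\psi,$$
with $h_k$ given by Lemma 5.3. The factor $\Theta_{2^{i+1}}$ adds only frequencies at least $2K_i$. So the new state $u_{i+1}$ has only frequencies $k\ge K_{i+1}$.

Since $\lambda_{K_i,1}d_i\ge cm^{1-\alpha}2^i$, the $\mathcal W^1$ norm of this flux is at most
$$K_i\exp\big((C-cm^{1-\alpha})2^i\big)\|u_i\| .$$
By (5.1) and Lemma 5.1(1), a flux contributes at most $C$ times its $\mathcal W$ norm to the norm of the state. For large $m$, both the flux norm and $\|u_{i+1}\|$ are therefore at most $\frac12\|u_i\|$. Concatenating these steps proves the lemma, because $\sum d_i\le C_2/m$. ∎

### 5.3. Passing from one eigenfunction to another

Given a time scale $d$, write $[h]=\sup(|h|+d|h_t|)$.

**Proposition 5.5.** *There are constants $C_3$ and $C$ with the following property. Let $n$ be large, put $\lambda=\lambda_{n,1}$, and suppose*
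$$C_3/n\le d\le1,\qquad|\lambda_{m,2}-\lambda|\le1/d .$$
*Let $\{\mathbf p,\mathbf q\}=\{(n,1),(m,2)\}$, in either order. There is a real coefficient $\beta$, Lipschitz in $t$ and equal to $b$ for $t\notin(0,8d)$, with $[\beta-b]\le C/(nd)$, such that the solution of (1.2) starting from $E_{\mathbf p}$ satisfies*
$$u(8d)=A\,e^{-8\lambda d}E_{\mathbf q},\qquad C^{-1}\le A\le C .$$

*Proof.* Since $1/d=o(\lambda)$, Lemma 5.1(3) shows that $m/n$ tends to a limit in $(0,1)$. Call a mode $(k,j)$ *fast* if $k\ge2n-m$, or $k=n$ and $j\ge2$, or $k=m$ and $j\ge3$. For some $c_2>0$,

$$\lambda_{k,j}\ge(1+c_2)\lambda\ \text{ for fast modes},\qquad\lambda_{m,1}\le(1-c_2)\lambda.\tag{5.3}$$

Let $\mathcal F$ be the closed span of the fast modes. We work with $v=e^{\lambda t}u$, and denote its flux and trace by $h$ and $g$. In Steps 1 and 2, $l$ is either $m$ or $n$. All terms $o(1)$ tend to zero as $n\to\infty$, uniformly in $d$ and $m$.

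**Step 1. Removing fast modes.** *If $v(0)\in\mathcal F$, a flux supported in $\Gamma_l\times[d/2,d]$ achieves $v(d)=0$, with*
$$[h]+[g]\le e^{-c\lambda d}\|v(0)\|\qquad\text{on }[d/2,d].$$

Let the solution evolve freely until $d'=d-C_2/m$, and then apply Lemma 5.4. If $C_3$ is large, then $d'\ge d/2$ and, by (5.3),
$$\|u(d')\|\le e^{-(1+c_2/2)\lambda d}\|v(0)\| .$$
This bounds the flux of $u$ in $\mathcal W^1$. By Lemma 5.1(1), it also bounds the trace that this flux produces. Multiplication by $e^{\lambda t}$ costs a factor at most $C\lambda e^{\lambda d}$.

On $[d/2,d]$, the Cauchy–Schwarz inequality bounds the contribution of the free evolution to $[g]$ by
$$C\|v(0)\|\Big(\sum_{\rm fast}\gamma_{k,j}\lambda_{k,j}^2e^{-c\lambda_{k,j}d}\Big)^{1/2}\le Cd^{-5/2}e^{-c'\lambda d}\|v(0)\| ,$$
again by Lemma 5.1(1). Powers of $n$ are absorbed because $\lambda d\ge cn^{1-\alpha}$.

**Step 2. Creating one mode.** *For $\mathbf r\in\{(n,1),(m,1),(m,2)\}$, a flux supported in $\Gamma_l\times[0,2d]$ steers $v(0)=0$ to $v(3d)=E_{\mathbf r}$, with*
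$$nd\,[h]+[g]\le C\qquad\text{on }[0,2d].$$

Write $\mathbf r=(k,j)$, and let $\delta_i=\lambda_{k,i}-\lambda_{\mathbf r}$ for $i\ne j$. By Lemma 5.1, $|\delta_i|\ge c\lambda_{k,i}$. For large $C_3$, Lemma 5.2 therefore provides a function $q$. Fix $J$, independently of $n$, with $2mJ\ge3n$. Give $\tilde v=e^{\lambda_{\mathbf r}t}u$ the flux
$$\tilde h=\gamma_{\mathbf r}^{-1}q(t)\,\Theta_J(2l\psi)\cos k\psi .$$
The $\mathbf r$-coordinate of $\tilde v$ is $\int_0^tq$, which equals $1$ for $t\ge d$. The other coordinates of frequency $k$ vanish for $t\ge d$, since $\hat q(-\delta_i)=0$. All remaining frequencies are at least $2n$, and hence fast.

Each excited coordinate $(k',i)\ne\mathbf r$ is the convolution of $\gamma_{k',i}\tilde h_{k'}$ with a one-sided exponential of $L^1$ norm
$$|\lambda_{k',i}-\lambda_{\mathbf r}|^{-1}\le C/\lambda_{k',i}.$$
When $\lambda_{k',i}<\lambda_{\mathbf r}$, this follows by integrating backward from the zero final value. Lemma 5.1 now gives $nd[\tilde h]+[\tilde v|_{r=1}]\le C$ for all $t\ge0$. It also shows that $\tilde v(d)-E_{\mathbf r}\in\mathcal F$ has norm at most $C$.

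Take $v=e^{(\lambda-\lambda_{\mathbf r})(t-3d)}\tilde v$. Since $(\lambda-\lambda_{\mathbf r})d\ge-1$, the exponential factor has $[\,\cdot\,]\le C$ on $[0,2d]$. Finally, remove the fast part during $[d,2d]$ by Step 1.

**Step 3. Changing the ratio of the two modes.** Fix $Z\in\mathbb R$ and take

$$\beta=b+\frac{2Z\,\zeta(t/d)}{\gamma_{n,1}\,d}\cos2n\psi .\tag{5.4}$$

*For this coefficient there are two solutions with*
$$v(0)=E_{n,1},\qquad v(d)\in(e^{-Z}+o(1))E_{n,1}+\mathcal F,$$
$$v(0)=E_{m,2}+o(1)E_{m,1},\qquad v(d)\in\big(e^{(\lambda-\lambda_{m,2})d}+o(1)\big)E_{m,2}+\mathcal F .$$
*Their components in $\mathcal F$ have norm at most $C_Z$.*

Let $\mathbf r=(k,j)$ be $(n,1)$ or $(m,2)$. Multiplication by $\cos2n\psi$ preserves the set of frequencies $\{|k+2ni|:i\in\mathbb Z\}$. Apart from $\mathbf r$ and possibly $(m,1)$, all modes with these frequencies are fast.

We seek the trace in the form $g=x(t)\cos k\psi+w$, where $x$ is the $\mathbf r$-coordinate. Given $w$, continuous on $[0,d]$ with these frequencies and finite $\mathcal W$ norm, put $h=(b-\beta)g$ and solve
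$$x'+(\lambda_{\mathbf r}-\lambda)x=\gamma_{\mathbf r}h_k,\qquad x(0)=1 .$$
Since $\gamma_{\mathbf r}\le C\gamma_{n,1}$, the maps $w\mapsto x$ and $w\mapsto h$ are affine with norms at most $C_Z$.

For $w=0$ the equation is $x'=-Zd^{-1}\zeta(t/d)x$ if $k=n$. It is $x'=(\lambda-\lambda_{m,2})x$ if $k=m$, because $\cos2n\psi\cos m\psi$ has no component of frequency $m$.

With the flux $h$, solve for the fast coordinates with zero value at $t=0$. If $k=m$, solve for the $(m,1)$-coordinate with zero value at $t=d$. Let $\tilde w$ be the sum of the traces of these modes. By (5.3) and Lemma 5.1(1),
$$\|\tilde w\|_{\mathcal W}\le Cn^{\alpha-1}\|h\|_{\mathcal W}.$$
For large $n$ the map $w\mapsto\tilde w$ is thus a contraction. Its fixed point has norm $o(1)$ and gives the required solution. The bound on the fast component also follows from Lemma 5.1(1).

**Step 4. Assembly.** Fix a small $\eta>0$, depending only on the constant of Step 2. Let $Z=2\ln(1/\eta)$ if $\mathbf p=(n,1)$, and $Z=-2\ln(1/\eta)$ otherwise. Let $v_{\mathbf p}$ and $v_{\mathbf q}$ be the corresponding solutions of Step 3.

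On $[0,3d]$, start from the free solution $e^{(\lambda-\lambda_{\mathbf p})(t-3d)}E_{\mathbf p}$, and let $l$ be the frequency of $\mathbf p$. Use Step 2 to add $\eta E_{\mathbf q}+o(1)E_{m,1}$, so that
$$v(3d)=v_{\mathbf p}(0)+\eta\,v_{\mathbf q}(0).$$
On $\Gamma_l\times[0,2d]$ we have $|g|\ge\frac12e^{-3}-C(\eta+o(1))\ge c$. Define $\beta=b-h/g$ on this set, and $\beta=b$ elsewhere. The flux condition then becomes the Robin condition with coefficient $\beta$, and $[\beta-b]\le C/(nd)$.

On $[3d,4d]$, use the translate of (5.4). The choice of $Z$ gives
$$v(4d)=A'(E_{\mathbf q}+\eta'E_{\mathbf p}+f),\qquad|\eta'|\le3\eta,\quad f\in\mathcal F,$$
where $A'>0$, and $A'$, $1/A'$ and $\|f\|$ are bounded independently of $n$.

Now let $l$ be the frequency of $\mathbf q$. Remove $f$ during $[4d,5d]$ by Step 1. Cancel the $\mathbf p$-coordinate during $[5d,8d]$ by Step 2. On the support of these fluxes the trace of the $\mathbf q$-mode dominates, so $|g|\ge cA'$. We again set $\beta=b-h/g$ there, with the same bound. At time $8d$ only $E_{\mathbf q}$ remains. ∎

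### 5.4. Proof of Theorem 1.4

**Step 1. An infinite chain of transitions.** Suppose $\theta<\theta_*$, so that $\sigma>\frac12$ in (3.1). Fix $K$ large. Then choose $\mathbf r_0=(k_0,1)$ with $k_0$ large.

Given $\mathbf r_i$, with frequency $k_i$ and eigenvalue $\Lambda_i$, put $d_i=K\Lambda_i^{-\sigma}$. Choose $\mathbf r_{i+1}$ in the other of the two families $\{(k,1)\}$ and $\{(k,2)\}$, so that
$$\frac1{2d_i}\le\Lambda_{i+1}-\Lambda_i\le\frac1{d_i}.$$
This is possible because, by Lemma 5.1, the spacing of each family near $\Lambda$ is $O(\Lambda^{(1-\alpha)/(2-\alpha)})=o(\Lambda^{\sigma})$. Note that $\Lambda_i\to\infty$, $\Lambda_{i+1}\le2\Lambda_i$ and $\Lambda_i\asymp k_i^{2-\alpha}$.

We have $k_id_i\ge cK$ and $k_id_i^{1+\theta}\asymp K^{1+\theta}$. So Proposition 5.5 applies to each pair $(\mathbf r_i,\mathbf r_{i+1})$, and gives
$$|\beta-b|+d_i|\beta_t|\le CK^{-1}d_i^\theta .$$
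Concatenate these transitions. Since $\beta=b$ at their endpoints, we obtain $\|\beta-b\|_\theta\le C/K\le\delta/2$.

The total duration is
$$8\sum_id_i\le16K^2\sum_i\Lambda_i^{-2\sigma}(\Lambda_{i+1}-\Lambda_i)\le CK^2\Lambda_0^{1-2\sigma}.$$
For large $k_0$, this is less than both $T-\tau$ and $T/2$.

The $i$-th transition decreases $\ln\|u\|$ by an amount comparable to $\Lambda_id_i\ge1$. Hence $\|u\|\to0$ at the end of the chain. On reaching $\mathbf r_i$, the total decrease is at most

$$C\sum_{j<i}\Lambda_jd_j\le CK^2\Lambda_i^{2-2\sigma}\le C_Kk_i^{\kappa}.\tag{5.5}$$

**Step 2. Parts 2 and 3.** Place the chain so that it ends at time $T$. Before it starts, keep $\beta=b$ and let $u$ be a multiple of $E_{\mathbf r_0}$. Then $u\not\equiv0$ and $u(T)=0$.

If $\kappa<1$, then $\theta<\theta_*$, so this solution is available. Suppose that it satisfies (1.4). Apply (1.4) at the time when $u$ reaches $\mathbf r_i$. Lemma 5.1(4) and (5.5) give
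$$c\,\nu k_i\le C(1+k_i^\kappa)\qquad\text{for all }i,$$
which is impossible. This proves part 2.

Next place the chain so that it ends at $T-\tau$, continue $\beta$ by $b$, and use the time-reversed coefficient in (1.1). By (4.1), every attainable state is orthogonal to $u(0)\ne0$. This completes part 3.

**Step 3. Returning to low frequency.** Let $j\in\{1,2\}$, let $k$ be large, and write $\lambda=\lambda_{k,j}$. Start from $E_{k,j}$ and use $\beta=b+\lambda^{-3}t\cos k\psi$ for $0\le t\le\tau$.

By the energy estimate and (2.1), the trace of the solution is $e^{-\lambda t}\cos k\psi+O(\lambda^{-3})$ in $L^2(\partial\mathbb D\times(0,\tau))$. Let $e_0$ be the normalized ground state for $\beta=b$, with eigenvalue $\lambda_0$. It is radial and has nonzero trace. Testing against $e_0$ gives
$$\langle u(\tau),e_0\rangle=-\lambda^{-3}\Big(\pi e_0(1)\int_0^\tau te^{-\lambda t}e^{-\lambda_0(\tau-t)}dt+O(\lambda^{-3})\Big).$$
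The integral is at least $c\lambda^{-2}$. Therefore

$$\|u(\tau)\|\ge c\lambda^{-5}\|E_{k,j}\|.\tag{5.6}$$

**Step 4. Part 1.** The upper bound is Theorem 4.2(1). For the lower bound, we first build an adjoint solution on $[0,T-\tau]$.

- If $\theta<\theta_*$, stop the chain at $\mathbf r_i$, arranged to be reached at time $T-\tau$, and put $k=k_i$.
- If $\theta\ge\theta_*$, take $\beta=b$ and $u=e^{-\lambda_{k,1}t}E_{k,1}$.

On $[T-\tau,T]$ continue as in Step 3. For large $k$ the resulting coefficient lies in $\mathcal C$, and so does its time reversal. In both cases, (5.5), (5.6) and Lemma 5.1 give
$$\|u(T)\|\ge e^{-Ck^\kappa}\|u(0)\|,\qquad\|u(T-\tau)\|_\omega\le e^{-ck}\|u(T)\| .$$
Consecutive available values of $k$ have bounded ratios. For small $\epsilon$ we can therefore choose $k\ge c|\ln\epsilon|^{1/\kappa}$ with $e^{-Ck^\kappa}\ge2\epsilon$. Lemma 4.1 then gives $\mathcal P_\beta(\epsilon)\ge\frac12e^{ck}$ for the time-reversed coefficient. ∎

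## 6. Conclusion

Under Hypothesis 1, one impulse in an arbitrary open set gives null approximate controllability for every bounded Robin coefficient. Our bound on the cost is governed by the exponent $\kappa$, which combines the degeneracy with the time regularity of that coefficient. In the disc this exponent is exact for the worst-case cost. The Hölder-type observation estimate and backward uniqueness are lost there at two different thresholds.

Optimality has been proved only in the disc, and the coefficient in the lower bound for the cost depends on $\epsilon$. We do not know whether the same thresholds are exact in every smooth domain of dimension at least two.

## References

1. C. Bardos, K. D. Phung, Observation estimate for kinetic transport equations by diffusion approximation, *C. R. Math.* 355 (2017).
2. A. Benabdallah, F. Boyer, M. González-Burgos, G. Olive, Sharp estimates of the one-dimensional boundary control cost for parabolic systems and application to the $N$-dimensional boundary null controllability in cylindrical domains, *SIAM J. Control Optim.* 52 (2014).
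3. R. Buffe, K. D. Phung, A spectral inequality for degenerate operators and applications, *C. R. Math.* 356 (2018); arXiv:1803.07296.
4. R. Buffe, K. D. Phung, Observation estimate for the heat equations with Neumann boundary conditions via logarithmic convexity, *J. Evol. Equ.* 22 (2022).
5. D. Del Santo, M. Prizzi, Backward uniqueness for parabolic operators whose coefficients are non-Lipschitz continuous in time, *J. Math. Pures Appl.* 84 (2005).
6. H. El Baggari, I. Ouelddris, Logarithmic convexity and impulse approximate controllability for degenerate parabolic equations with Robin boundary conditions, arXiv:2505.03663.
7. L. Escauriaza, F. J. Fernández, S. Vessella, Doubling properties of caloric functions, *Appl. Anal.* 85 (2006); arXiv:math/0611462.
8. L. Escauriaza, G. Seregin, V. Šverák, Backward uniqueness for the heat operator in a half-space, *St. Petersburg Math. J.* 15 (2004).
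9. H. O. Fattorini, D. L. Russell, Exact controllability theorems for linear parabolic equations in one space dimension, *Arch. Rational Mech. Anal.* 43 (1971).
10. N. D. Filonov, S. T. Krymskii, On the Landis conjecture in a cylinder, arXiv:2311.14491.
11. A. V. Fursikov, O. Yu. Imanuvilov, *Controllability of Evolution Equations*, Lecture Notes Series 34, Seoul National University, 1996.
12. G. Lebeau, L. Robbiano, Contrôle exact de l'équation de la chaleur, *Comm. Partial Differential Equations* 20 (1995).
13. J.-L. Lions, B. Malgrange, Sur l'unicité rétrograde dans les problèmes mixtes paraboliques, *Math. Scand.* 8 (1960).
14. Y. Liu, W. Wu, Sharp spectral inequalities on measurable sets for boundary-degenerate elliptic operators and their applications, arXiv:2612.46579.
15. J. Mallet-Paret, G. R. Sell, Inertial manifolds for reaction diffusion equations in higher space dimensions, *J. Amer. Math. Soc.* 1 (1988).
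16. V. Z. Meshkov, On the possible rate of decay at infinity of solutions of second order partial differential equations, *Math. USSR-Sb.* 72 (1992).
17. K. Miller, Nonunique continuation for uniformly parabolic and elliptic equations in self-adjoint divergence form with Hölder continuous coefficients, *Arch. Rational Mech. Anal.* 54 (1974).
18. L. Miller, A direct Lebeau–Robbiano strategy for the observability of heat-like semigroups, *Discrete Contin. Dyn. Syst. Ser. B* 14 (2010).
19. K. D. Phung, Carleman commutator approach in logarithmic convexity for parabolic equations, *Math. Control Relat. Fields* 8 (2018).
20. K. D. Phung, G. Wang, Y. Xu, Impulse output rapid stabilization for heat equations, *J. Differential Equations* 263 (2017); arXiv:1611.10075.
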